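\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\bpar}{\bar{\partial}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\one}{\mathbf{1}}

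\title{\textbf{A Simpler Proof of the Sample Complexity Bound for\\
Private Nonsmooth Nonconvex Optimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kornowski, Liu and Talwar showed that a single pass over
$\widetilde O(\sqrt d/\alpha\beta^3+d/\epsilon\alpha\beta^2)$ samples suffices to find an
$(\alpha,\beta)$-Goldstein stationary point of a Lipschitz stochastic objective under
$(\epsilon,\delta)$-differential privacy, using only function values. We give a short,
self-contained proof that needs no variance reduction, no tree mechanism and no
high-probability sensitivity analysis. The algorithm reads the data in random order and adds
independent Gaussian noise to clipped minibatch gradient estimates. The proof in fact gives the
smaller bound $\widetilde O(\sqrt d/\alpha\beta^3+\sqrt d/\epsilon\alpha^{1/2}\beta^{3/2})$.
Run on full batches, the same algorithm improves their multi-pass bound for empirical
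objectives by a factor of $d^{1/4}$.
\end{abstract}

\section{Introduction}

Let $\calD=(\xi_1,\dots,\xi_n)$ be drawn i.i.d.\ from a distribution $\calP$, and let
$f(\,\cdot\,;\xi):\R^d\to\R$ be Lipschitz losses, with no smoothness or convexity assumed.
This paper is about privately optimizing
\[
F(x):=\E_{\xi\sim\calP}f(x;\xi)\quad\text{(stochastic)},
\qquad
\hF(x):=\frac1n\sum_{i=1}^n f(x;\xi_i)\quad\text{(empirical)}.
\]
For such objectives, points with small gradient cannot be found efficiently \citep{KS22}. The
standard goal, following \citet{Gol77} and \citet{ZLJSJ20}, is an $(\alpha,\beta)$-stationary
point: one for which some average of gradients taken within distance $\alpha$ has norm at most
$\beta$. Without privacy, the online-to-nonconvex conversion (O2NC) of \citet{CMO23} finds one
from $O(1/\alpha\beta^3)$ stochastic gradients. \citet{KS24} extended it to function-value
(zero-order) queries by applying it to a smoothed objective.

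\citet{ZTC24} gave the first differentially private (DP) algorithm for this task.
\citet{KLT25} reduced its sample complexity by a factor of $\sqrt d$. Their main result, Theorem~3.1 there,
is that a single-pass, zero-order, $(\epsilon,\delta)$-DP algorithm succeeds once
\begin{equation}\label{eq:klt}
n=\widetilde\Omega\left(\frac{\sqrt d}{\alpha\beta^3}+\frac{d}{\epsilon\alpha\beta^2}\right).
\end{equation}
Theirs is the only proof of \eqref{eq:klt} that we know of. It runs O2NC on a recursive,
periodically restarted variance-reduced estimator. The sensitivity of that estimator is bounded
with high probability, using vector concentration and the smoothness constant of randomized
smoothing. Its running sums are released through the tree mechanism, and six error terms are then
balanced against one another.

\subsection{Our contributions}

We prove \eqref{eq:klt}, under the same assumptions, by analyzing a plainer algorithm.
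Table~\ref{tab} compares the bounds.

\begin{enumerate}
\item \textbf{A simpler proof of the single-pass bound (Theorem~\ref{thm:main},
Corollary~\ref{cor:klt}).} The proof has two independent parts: the non-private analysis of O2NC,
and one privacy lemma. We prove both in full, quoting only the gradient formula for randomized
smoothing and scalar tail bounds. The private term comes out smaller than in \eqref{eq:klt} by a
factor of $\sqrt{d/\alpha\beta}$.

\item \textbf{Multi-pass and first-order versions (Theorem~\ref{thm:multi},
Corollary~\ref{cor:first}).} Changing one line of the algorithm gives improved forms of
Theorems~4.1 and~6.1 of \citet{KLT25}. The proof of the main theorem does not depend on these.
\end{enumerate}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|c|}
\hline
 & single-pass, stochastic & multi-pass, empirical\\\hline\hline
\citet{ZTC24} & $\frac{d}{\alpha\beta^3}+\frac{d^{3/2}}{\epsilon\alpha\beta^2}$ & \\\hline
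\citet{KLT25} & $\frac{\sqrt d}{\alpha\beta^3}+\frac{d}{\epsilon\alpha\beta^2}$
 & $\frac{d^{3/4}}{\epsilon\alpha^{1/2}\beta^{3/2}}$\\\hline
This paper & $\frac{\sqrt d}{\alpha\beta^3}+\frac{\sqrt d}{\epsilon\alpha^{1/2}\beta^{3/2}}$
 & $\frac{\sqrt d}{\epsilon\alpha^{1/2}\beta^{3/2}}$\\\hline
\end{tabular}
\caption{Sufficient sample sizes, up to logarithms, the Lipschitz constant and the initial gap.}
\label{tab}
\end{table}

\subsection{Our techniques}

The bound on O2NC used by \citet{KLT25} charges the entire error of the gradient estimator. Every
estimate must then be $\beta$-accurate, which is why variance reduction is needed. However, only
the bias has to be that small, since zero-mean errors average out. We can therefore add
independent noise as large as the gradient itself and still finish in $T=O(1/\alpha\beta^3)$
steps. With this much noise, a step on a batch of size $B$ has privacy parameter about
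$\sqrt d/B$.

Stopping here would require $B\approx\sqrt d/\epsilon$, so that $1/\epsilon$ multiplies
$\beta^{-3}$. \citet[Section~4.1]{ZTC24} set independent noise aside for this reason. But when the
batches are drawn at random, an observer does not know which step used a given sample. The
likelihood ratio of the whole run is then the \emph{average} of $T$ one-step ratios, each of
conditional mean one, and Azuma's inequality gains a factor of $\sqrt T$. So it is enough to take
$B\approx\sqrt d\,(1+1/\epsilon\sqrt T)$, which gives
\[
n\approx TB\approx T\sqrt d+\sqrt{dT}/\epsilon .
\]

The ingredients have clear precedents. We use O2NC in the anchored form of
\citet[Algorithm~1]{BK26}, and Proposition~\ref{prop:o2nc} is the unconstrained case of their
guarantee with a bias term added. Averaging many two-point estimates per sample to lower the
sensitivity is the idea of \citet{KLT25}; we also clip the average, as in DP-SGD \citep{ACG16}.
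The gain of $\sqrt T$ is privacy amplification by shuffling \citep{EFM19,FMT21}, which
\citet{AFKT21} applied across minibatches in convex optimization. Our coupling is a variant of the
swapping and replacement arguments of \citet{EFM19} and \citet{BKM20}. Averages of likelihood
ratios appear in work on random allocation \citep{CGH25,FS25}, and \citet{BBGN19} analyzed
non-adaptive shuffling with Hoeffding's inequality. Our contribution is to observe that shuffling
can replace both variance reduction and the tree mechanism in this problem, and to give a short
direct proof of the amplification needed.

\section{Preliminaries}\label{sec:prel}

\paragraph{Notation.}
Norms are Euclidean and logarithms are natural. We write $\bbB(x,r)$ for a closed ball,
$\bbB_r:=\bbB(0,r)$, and $\bbS^{d-1}$ for the unit sphere. The projection onto $\bbB_r$ is
$\Pi_r$; it satisfies $\|\Pi_r(w)-u\|\le\|w-u\|$ for all $u\in\bbB_r$. Tildes in
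$\widetilde O,\widetilde\Omega$ suppress logarithmic factors.

\paragraph{Nonsmooth optimization.}
For Lipschitz $h$, the Clarke subdifferential $\partial h(x)$ is the convex hull of all limits of
gradients $\nabla h(x_i)$ with $x_i\to x$. The Goldstein subdifferential is
$\partial_\alpha h(x):=\mathrm{conv}\bigcup_{y\in\bbB(x,\alpha)}\partial h(y)$, and
$\bpar_\alpha h(x)$ is its shortest element. Thus $x$ is $(\alpha,\beta)$-stationary when
$\|\bpar_\alpha h(x)\|\le\beta$. The following is in force throughout.

\begin{assumption}
Every loss $f(\,\cdot\,;\xi)$ is $L$-Lipschitz on $\R^d$.
\end{assumption}

\paragraph{Randomized smoothing.}
Let $h_\alpha(x):=\E_{y\sim\Unif(\bbB_\alpha)}h(x+y)$. The next identity is classical.

\begin{fact}[\citealp{FKM05,LZJ22}]\label{fact:smooth}
If $h$ is $L$-Lipschitz, then $h_\alpha$ is continuously differentiable and
\[
\nabla h_\alpha(x)=\E_{y\sim\Unif(\bbB_\alpha)}\nabla h(x+y)
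=\E_{y\sim\Unif(\bbS^{d-1})}\Big[\frac{d}{2\alpha}\big(h(x+\alpha y)-h(x-\alpha y)\big)y\Big].
\]
\end{fact}

The first formula shows that $\nabla h_\alpha(x)\in\partial_\alpha h(x)\subseteq\bbB_L$. The
second shows that $\E_\xi\nabla f_\alpha(x;\xi)=\nabla F_\alpha(x)$.

\paragraph{Differential privacy.}
An algorithm is $(\epsilon,\delta)$-DP if its output laws $P,P'$ on any two datasets that differ
in one entry satisfy $P(E)\le e^\epsilon P'(E)+\delta$ for all events $E$. This inequality
survives averaging. In proving it we may therefore condition on any random choices that do not
depend on the data.

\paragraph{Tail bounds.}
A standard normal $Z$ satisfies $\Pr[|Z|>\sqrt{2\Lambda}]\le2e^{-\Lambda}$. We also use the
Azuma--Hoeffding inequality.

\begin{fact}[\citealp{Hoe63,Azu67}]\label{fact:azuma}
If $Y_1,\dots,Y_T$ are adapted to a filtration and lie in a fixed interval of length $c$, then
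$X:=\frac1T\sum_t(Y_t-\E[Y_t\mid\mathrm{past}])$ satisfies $\Pr[|X|>s]\le2e^{-2Ts^2/c^2}$
for all $s>0$.
\end{fact}

\subsection{Base algorithm: noisy O2NC}

All our results concern Algorithm~\ref{alg}. At a query point $z_t$, it draws fresh independent
directions $y_1,\dots,y_m\sim\Unif(\bbS^{d-1})$ and assigns to a sample $\xi$ the vector
\begin{equation}\label{eq:est}
v_t(\xi):=\Pi_L\bigg(\frac1m\sum_{j=1}^m\frac{d}{2\alpha}
\big(f(z_t+\alpha y_j;\xi)-f(z_t-\alpha y_j;\xi)\big)y_j\bigg).
\end{equation}
Given a bound $\Phi$ on the initial gap, $0<\alpha\le\Phi/L$, $0<\beta\le L$ and
$0<\delta\le1$, we always set
\begin{equation}\label{eq:params}
K=\Big\lceil\frac{6\Phi}{\alpha\beta}\Big\rceil,\quad
M=\Big\lceil\frac{72L^2}{\beta^2}\Big\rceil,\quad
m=\Big\lceil\frac{36d^2L^2}{\beta^2}\Big\rceil,\quad
T=KM,\quad \Lambda=\log\frac{42}{\delta}.
\end{equation}
Since $\Phi/\alpha\beta\ge L/\beta\ge1$, we have $T=O(\Phi L^2/\alpha\beta^3)$.

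The $m$ summands in \eqref{eq:est} are independent, with norm at most $dL$ and mean
$\nabla f_\alpha(z_t;\xi)\in\bbB_L$. Their average is at root-mean-square distance at most
$dL/\sqrt m\le\beta/6$ from this mean, and projecting does not increase the distance. Hence
\begin{equation}\label{eq:v}
\|v_t(\xi)\|\le L\quad\text{always},\qquad
\|\E_y v_t(\xi)-\nabla f_\alpha(z_t;\xi)\|\le\beta/6 .
\end{equation}
We will use nothing else about the estimator.

\begin{algorithm}[h]
\caption{Anchored O2NC \citep{CMO23,BK26} with Gaussian noise}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0\in\R^d$ and batches $S_1,\dots,S_T$. Set
$\eta=\alpha/(L\sqrt{2M})$ and $\sigma=L/\sqrt d$.
\For{$k=0,\dots,K-1$}
  \State $w\gets0$
  \For{$t\in I_k:=\{kM+1,\dots,kM+M\}$}
    \State $w_t=w$ and $z_t=x_k+s_tw_t$, where $s_t\sim\Unif[0,1]$
    \State $g_t=\frac1{|S_t|}\sum_{\xi\in S_t}v_t(\xi)+\chi_t$, where
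    $\chi_t\sim\calN(0,\sigma^2I)$
    \State $w\gets\Pi_\alpha(w_t-\eta g_t)$
  \EndFor
  \State $x_{k+1}=x_k+w_{j_k}$, where $j_k\sim\Unif(I_k)$
\EndFor
\State \textbf{Output:} $x^\out=x_k$ for $k\sim\Unif\{0,\dots,K-1\}$
\end{algorithmic}
\end{algorithm}

For $t\in I_k$, let $\F_t$ be generated by $g_{1:t-1}$, $s_{1:t}$ and $j_{0:k-1}$. These
determine $x_k$, $w_t$ and $z_t$. Write $\bar g_t:=\E[g_t\mid\F_t]$. The following guarantee,
proved in Section~\ref{sec:pf-o2nc}, asks only that the bias be small.

\begin{proposition}[O2NC]\label{prop:o2nc}
Let $h$ be $L$-Lipschitz with $h(x_0)-\inf h\le\Phi$. If
$\E\|\bar g_t-\nabla h_\alpha(z_t)\|\le\theta$ for all $t$, then
$\E\|\bpar_{2\alpha}h(x^\out)\|\le\frac23\beta+2\theta$.
\end{proposition}

\section{Single-pass algorithm}\label{sec:single}

In the single-pass algorithm, each $S_t$ consists of $B$ samples chosen uniformly at random among
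those not used so far. Every sample takes part in at most one step.

\begin{theorem}[Single pass]\label{thm:main}
Let $F(x_0)-\inf F\le\Phi$, $0<\alpha\le\Phi/L$, $0<\beta\le L$ and $\epsilon,\delta\in(0,1]$. Set
\begin{equation}\label{eq:B}
B=\bigg\lceil4\sqrt{d\Lambda}+\frac{28\sqrt d\,\Lambda}{\epsilon\sqrt T}\bigg\rceil .
\end{equation}
The single-pass algorithm is $(\epsilon,\delta)$-DP and satisfies
$\E\|\bpar_{2\alpha}F(x^\out)\|\le\beta$ whenever $n$ is at least
\[
TB+1=O\left(\frac{\Phi L^2\sqrt{d\Lambda}}{\alpha\beta^3}
+\frac{L\sqrt{\Phi d}\,\Lambda}{\epsilon\alpha^{1/2}\beta^{3/2}}\right).
\]
\end{theorem}

\begin{corollary}[The guarantee of \citealp{KLT25}, Theorem 3.1]\label{cor:klt}
Let $F(x_0)-\inf F\le\Phi$. For all $\alpha,\beta,\epsilon,\delta>0$ with $\alpha\le\Phi/L$, a
single-pass, zero-order, $(\epsilon,\delta)$-DP algorithm achieves
$\E\|\bpar_{2\alpha}F(x^\out)\|\le\beta$ once
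\[
n=\widetilde\Omega\left(\frac{\Phi L^2\sqrt d}{\alpha\beta^3}
+\frac{\Phi Ld}{\epsilon\alpha\beta^2}\right).
\]
\end{corollary}

\begin{remark}
The simplification costs no extra queries. We evaluate each loss at most
$2m=O(d^2L^2/\beta^2)$ times. Up to logarithms, the parameters of \citet{KLT25} call for at least
$d^2L^4/\beta^4$ evaluations per sample.
\end{remark}

Apart from Proposition~\ref{prop:o2nc}, the theorem needs one lemma, proved in
Section~\ref{sec:pf-priv}.

\begin{lemma}[Privacy]\label{lem:priv}
If $\epsilon,\delta\in(0,1]$, $B$ is given by \eqref{eq:B} and $n>TB$, then the single-pass
algorithm is $(\epsilon,\delta)$-DP.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Privacy is Lemma~\ref{lem:priv}. The batches use distinct indices, chosen independently of the
data, so $S_t\sim\calP^B$ is independent of $\F_t$. By \eqref{eq:v}, $\bar g_t$ is therefore within
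$\beta/6$ of $\E_\xi\nabla f_\alpha(z_t;\xi)=\nabla F_\alpha(z_t)$. Apply
Proposition~\ref{prop:o2nc} with $h=F$ and $\theta=\beta/6$. Finally,
$TB+1=O(T\sqrt{d\Lambda}+\sqrt{dT}\Lambda/\epsilon)$ and $T=O(\Phi L^2/\alpha\beta^3)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:klt}]
If $\beta>L$, return $x_0$. Otherwise apply Theorem~\ref{thm:main} with $\min\{\epsilon,1\}$ and
$\min\{\delta,1\}$. For $\epsilon>1$ it needs $O(T\sqrt d\,\Lambda)$ samples, which the first term
covers. For $\epsilon\le1$, up to powers of $\Lambda$, the first terms agree, and the second term
of the corollary is $\sqrt{d\Phi/\alpha\beta}\ge1$ times that of the theorem.
\end{proof}

\section{Multi-pass algorithm}\label{sec:multi}

The multi-pass algorithm is Algorithm~\ref{alg} with $S_t=\calD$ for every $t$.

\begin{theorem}[Multiple passes]\label{thm:multi}
Let $0<\alpha\le\Phi/L$, $0<\beta\le L$, $0<\delta\le1$ and $0<\epsilon\le\Lambda$. The
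multi-pass algorithm is $(\epsilon,\delta)$-DP whenever $n$ is at least
\[
\frac{4\sqrt{dT\Lambda}}{\epsilon}
=O\left(\frac{L\sqrt{\Phi d\Lambda}}{\epsilon\alpha^{1/2}\beta^{3/2}}\right).
\]
Its output has the following properties.
\begin{enumerate}
\item[(i)] For a fixed dataset with $\hF(x_0)-\inf\hF\le\Phi$, we have
$\E\|\bpar_{2\alpha}\hF(x^\out)\|\le\beta$.
\item[(ii)] If $\calD\sim\calP^n$ and $F(x_0)-\inf F\le\Phi$, then
$\E\|\bpar_{2\alpha}F(x^\out)\|\le\beta+O\big(L\sqrt{d\log(Kdn)/n}\big)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (i) replaces $d^{3/4}$ by $\sqrt d$ in Theorem~4.1 of \citet{KLT25}. The condition
$\epsilon\le\Lambda$ is not written in their statement, but it is the usual range of the Gaussian
noise calibration that both papers use. Part (ii) shows that passing to the population costs
$\widetilde O(L^2d/\beta^2)$ further samples, as it does in their paper. We neither use nor reprove
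their Proposition~5.1, which concerns arbitrary algorithms.
\end{remark}

\section{Using gradients}\label{sec:first}

When gradients are available, replace \eqref{eq:est} by $v_t(\xi):=\nabla f(z_t+y;\xi)$ with a
fresh $y\sim\Unif(\bbB_\alpha)$, setting $v_t(\xi):=0$ on the null event that the gradient does
not exist. By Fact~\ref{fact:smooth}, this estimator satisfies \eqref{eq:v} with no bias at all.
That proves the following strengthening of Theorem~6.1 of \citet{KLT25}.

\begin{corollary}[First order]\label{cor:first}
The guarantees of Theorem~\ref{thm:main} and Corollary~\ref{cor:klt} are also attained by a
single-pass algorithm that computes at most one gradient per sample.
\end{corollary}

\section{Proofs}

\subsection{Proofs from Section~\ref{sec:prel}}\label{sec:pf-o2nc}

\begin{proof}[Proof of Proposition~\ref{prop:o2nc}]
Fix $k$, and let all sums run over $t\in I_k$. By \eqref{eq:v},
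$\E\|g_t\|^2\le L^2+d\sigma^2=2L^2$. For every $u\in\bbB_\alpha$,
\[
\|\Pi_\alpha(w_t-\eta g_t)-u\|^2\le\|w_t-u\|^2-2\eta\langle g_t,w_t-u\rangle+\eta^2\|g_t\|^2 .
\]
Telescoping from $w=0$ gives
$\sum\langle g_t,w_t-u\rangle\le\frac{\alpha^2}{2\eta}+\frac\eta2\sum\|g_t\|^2$. Maximize over $u$
and then take expectations:
\begin{equation}\label{eq:regret}
\E\sum\langle g_t,w_t\rangle+\alpha\,\E\Big\|\sum g_t\Big\|\le\alpha L\sqrt{2M}.
\end{equation}

The first term measures descent. Integrating over $s_t$ gives
$\E\langle\nabla h_\alpha(z_t),w_t\rangle=\E[h_\alpha(x_k+w_t)-h_\alpha(x_k)]$. Also
$\E\langle g_t,w_t\rangle=\E\langle\bar g_t,w_t\rangle$ and $\|w_t\|\le\alpha$. Since $j_k$ is
uniform on $I_k$,
\[
\E\sum\langle g_t,w_t\rangle\ge M\,\E[h_\alpha(x_{k+1})-h_\alpha(x_k)]-M\alpha\theta .
\]

The second term measures stationarity. Each $\nabla h_\alpha(z_t)$ lies in
$\partial_\alpha h(z_t)\subseteq\partial_{2\alpha}h(x_k)$, so their average lies in
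$\partial_{2\alpha}h(x_k)$. The martingale differences $g_t-\bar g_t$ are orthogonal, so
$\E\|\sum(g_t-\bar g_t)\|\le L\sqrt{2M}$. Hence
\[
\E\Big\|\sum g_t\Big\|\ge M\,\E\|\bpar_{2\alpha}h(x_k)\|-M\theta-L\sqrt{2M}.
\]

Substitute both bounds into \eqref{eq:regret} and divide by $\alpha M$:
\[
\E\|\bpar_{2\alpha}h(x_k)\|\le\frac{\E[h_\alpha(x_k)-h_\alpha(x_{k+1})]}{\alpha}
+2L\sqrt{\frac2M}+2\theta .
\]
Now average over $k$, using $h_\alpha(x_0)-h_\alpha(x_K)\le h(x_0)+L\alpha-\inf h\le2\Phi$. By
\eqref{eq:params}, both $2\Phi/(\alpha K)$ and $2L\sqrt{2/M}$ are at most $\beta/3$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:single}}\label{sec:pf-priv}

\begin{proof}[Proof of Lemma~\ref{lem:priv}]
By symmetry, let $\calD$ and $\calD'$ differ in entry $n$. We compare the runs on both to a run
that never reads this entry.

\emph{Step 1: a coupling.}
Since $TB\le n-1$, we can fill all $TB$ batch positions with distinct, uniformly random indices
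from $\{1,\dots,n-1\}$. Independently draw uniform $\tau\in\{1,\dots,T\}$ and
$r\in\{1,\dots,B\}$, and toss a coin with heads probability $TB/n$. On heads, overwrite position
$r$ of batch $\tau$ by the index $n$. Each position now holds $n$ with probability $1/n$. Given
whether and where $n$ appears, the other positions hold distinct uniform indices from
$\{1,\dots,n-1\}$. So these batches have the law used by the algorithm.

Condition on all randomness except $\tau$ and the noise vectors $\chi_t$. On tails the two runs
coincide, so assume heads. Now $z_t$ and the map $v_t$ are determined by $g_{1:t-1}$, and $x^\out$
is determined by $g_{1:T}$. It suffices to compare the laws $P,P'$ of $g_{1:T}$ under
$\calD,\calD'$. Let $Q$ be its law when the overwrite is skipped. This is the same for both
datasets. We claim that for every event $E$,
\begin{equation}\label{eq:close}
|P(E)-Q(E)|\le\frac\epsilon3\,Q(E)+\frac\delta3 .
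\end{equation}
The same bound then holds for $P'$. As $\frac{1+\epsilon/3}{1-\epsilon/3}\le1+\epsilon\le2$, the
lemma follows:
\[
P(E)\le\frac{1+\epsilon/3}{1-\epsilon/3}\Big(P'(E)+\frac\delta3\Big)+\frac\delta3
\le e^\epsilon P'(E)+\delta .
\]

\emph{Step 2: the likelihood ratio is an average.}
We have $P=\frac1T\sum_tP_t$, where $P_t$ is the law given $\tau=t$. Under $Q$, the conditional
law of $g_t$ given $g_{1:t-1}$ is $\calN(\mu_t,\sigma^2I)$, where $\mu_t$ is the batch average of
$v_t$. Under $P_t$ all these conditional laws are the same except the $t$-th, whose mean becomes
$\mu_t+\sigma u_t$. Here $\mu_t$ and $u_t$ are functions of $g_{1:t-1}$, and \eqref{eq:v} gives
$\|u_t\|\le2L/(B\sigma)=2\sqrt d/B=:a$. Therefore
\[
\frac{dP}{dQ}=\frac1T\sum_{t=1}^T\ell_t,\qquad
\ell_t:=\frac{dP_t}{dQ}
=\exp\Big(\Big\langle u_t,\frac{g_t-\mu_t}{\sigma}\Big\rangle-\frac{\|u_t\|^2}2\Big).
\]
Writing $\E_t$ for expectation under $Q$ given $g_{1:t-1}$, we have $\E_t\ell_t=1$.

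\emph{Step 3: the average concentrates.}
Put $\kappa:=2a\sqrt\Lambda$. The choice \eqref{eq:B} ensures that
\[
\kappa\le1\qquad\text{and}\qquad\kappa\le\frac\epsilon7\sqrt{T/\Lambda}.
\]
Let $A_t$ be the event $|\log\ell_t|>\kappa$. Split $\ell_t-1=Y_t+W_t$, where
$W_t:=(\ell_t-1)\one_{A_t}$. Since $\E_tY_t+\E_tW_t=0$,
\[
\frac{dP}{dQ}-1=X+\frac1T\sum_t(W_t-\E_tW_t),\qquad X:=\frac1T\sum_t(Y_t-\E_tY_t).
\]
Given $g_{1:t-1}$, the variable $\log\ell_t$ is Gaussian with variance $\|u_t\|^2$. Its mean is
$-\|u_t\|^2/2$ under $Q$ and $+\|u_t\|^2/2$ under $P_t$. Since $\Lambda\ge1$ and $a\le1/2$, we have
$\kappa\ge a^2/2+a\sqrt{2\Lambda}$, and the Gaussian tail bound gives
\[
\E_Q|W_t|\le\E_Q[(\ell_t+1)\one_{A_t}]=P_t(A_t)+Q(A_t)\le4e^{-\Lambda}.
\]
Next, $Y_t\in[e^{-\kappa}-1,e^\kappa-1]\subseteq[-\kappa,2\kappa]$. So $|X|\le3$ always, and
Fact~\ref{fact:azuma} gives
\[
Q(|X|>\epsilon/3)\le2\exp\Big(-\frac{2T\epsilon^2}{81\kappa^2}\Big)\le2e^{-\Lambda}.
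\]
Integrating $dP/dQ-1$ over $E$ with respect to $Q$, we obtain
\[
|P(E)-Q(E)|\le\E_Q[|X|\one_E]+8e^{-\Lambda}\le\frac\epsilon3\,Q(E)+14e^{-\Lambda}.
\]
This is \eqref{eq:close}, because $e^{-\Lambda}=\delta/42$.
\end{proof}

This completes the proof of the main theorem.

\subsection{Proofs from Section~\ref{sec:multi}}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
\emph{Privacy.} This is the standard composition of Gaussian mechanisms. Condition on all
randomness except the noise, and let $P,P'$ be the laws of $g_{1:T}$ on neighboring datasets.
Given $g_{1:t-1}$, the mean of $g_t$ under $P$ minus its mean under $P'$ is $\sigma u_t$, where
$\|u_t\|\le a:=2\sqrt d/n\le\epsilon/(2\sqrt{T\Lambda})$. Under $P$,
\[
\log\frac{dP}{dP'}=U+\frac12\sum_t\|u_t\|^2,\qquad U:=\sum_t\langle u_t,\chi_t/\sigma\rangle .
\]
Successive conditioning gives $\E e^{\lambda U}\le e^{\lambda^2a^2T/2}$ for all $\lambda$. By
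Chernoff's bound, outside an event of $P$-probability at most $e^{-\Lambda}\le\delta$,
\[
\log\frac{dP}{dP'}\le a\sqrt{2T\Lambda}+\frac{a^2T}2
\le\frac{\epsilon}{\sqrt2}+\frac{\epsilon^2}{8\Lambda}\le\epsilon .
\]
Hence $P(E)\le e^\epsilon P'(E)+\delta$ for every $E$.

\emph{Part (i).} By \eqref{eq:v}, Proposition~\ref{prop:o2nc} applies with $h=\hF$ and
$\theta=\beta/6$.

\emph{Part (ii).} Every $z_t$ lies in $\mathcal X:=\bbB(x_0,K\alpha)$. Let
$\Delta:=\nabla\hF_\alpha-\nabla F_\alpha$. By \eqref{eq:v}, $\E[g_t\mid\F_t,\calD]$ is within
$\beta/6$ of $\nabla\hF_\alpha(z_t)$. So by Jensen's inequality, Proposition~\ref{prop:o2nc}
applies with $h=F$ and $\theta=\beta/6+\E\sup_{\mathcal X}\|\Delta\|$.

The second formula in Fact~\ref{fact:smooth} shows that $\Delta$ is $(2dL/\alpha)$-Lipschitz. Take
an $\alpha/(dn)$-net of $\mathcal X$ with at most $(3Kdn)^d$ points $z$, and a $\frac12$-net of
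$\bbS^{d-1}$ with at most $5^d$ points $u$. Then
$\sup_{\mathcal X}\|\Delta\|\le2\max_{z,u}\langle\Delta(z),u\rangle+2L/n$. Each
$\langle\Delta(z),u\rangle$ is a centered average of $n$ independent variables in $[-L,L]$, so it
is sub-Gaussian with variance proxy $L^2/n$. The expected maximum of $N$ such variables is at most
$L\sqrt{2\log(N)/n}$. Thus
\[
\E\sup_{\mathcal X}\|\Delta\|\le2L\sqrt{\frac{2d\log(15Kdn)}{n}}+\frac{2L}n .\qedhere
\]
\end{proof}

\section{Discussion}

The bound \eqref{eq:klt}, and a better one, follow from adding independent noise to the
non-private algorithm. Accuracy fixes the number of steps, privacy then fixes the batch size, and
no further balancing is needed.

Our proof concerns a different algorithm from that of \citet{KLT25}, and it uses the randomness of
the batches differently. Both algorithms sample each batch from the unused data. Their privacy
argument holds for any order of the samples, while ours needs the algorithm to make this choice
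uniformly and keep it secret. Like theirs, our guarantee is approximate DP, so it does not settle
their question about R\'enyi DP in a single pass.

We do not know whether either term in Theorem~\ref{thm:main} is optimal. In particular, the factor
$\sqrt d$ in the first term arises only because Step~3 needs each one-step likelihood ratio to be
bounded with high probability. It would be interesting to know whether a single-pass algorithm can
avoid it.

\end{document}
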